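# Limits of approximation for the recoverable robust shortest path problem in series-parallel digraphs under discrete budgeted uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recoverable robust shortest path problem is studied in arc series-parallel multidigraphs under discrete budgeted uncertainty. If each nominal second-stage cost is at least $\alpha$ times its upper bound, the problem is known to be approximable within $1/\alpha$ in all acyclic digraphs. For series-parallel digraphs, only weak NP-hardness has been known. It is shown here that, for each rational $\alpha\in(0,1)$, achieving any ratio smaller than $\frac{1+\alpha}{2\alpha}$ is NP-hard, even if the graph is both series-parallel and layered. With arbitrary intervals, the problem in these graphs is not approximable at all unless P = NP. It is also strongly $\Sigma_2^p$-complete, so it has no compact mixed integer formulation unless NP = coNP. Finally, the ratio $\frac{1+\alpha}{2\alpha}$ is attained in quasi-polynomial time in series-parallel multidigraphs when the second-stage costs are integers and the optimal value is bounded by a constant. The approximation lower bound already holds for such instances, so for them it is exact. All results apply to the arc inclusion, arc exclusion and arc symmetric difference neighborhoods.

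## 1 Introduction

In recoverable robust optimization, which goes back to Liebchen et al. [12], a complete solution is chosen before the costs are fully known and may be repaired afterwards. In the shortest path version, introduced by Büsing [2], we pay for a first-stage path, observe the second-stage costs, and then pay for a path that is close to the first one. A common model for the second-stage costs is the *discrete budgeted uncertainty* of Bertsimas and Sim [1]. Each cost lies in an interval, and at most $\Gamma$ costs exceed their nominal values.

In general digraphs the problem is not approximable [2, 13], and for two of the three usual neighborhoods it is $\Sigma_3^p$-hard [9] (see [6] for other recoverable problems at this level). Jackiewicz, Kasperski and Zieliński [8] showed that acyclic digraphs behave much better. Without a budget, they solve the problem in polynomial time, with especially fast algorithms for layered and for arc series-parallel digraphs. With a budget, they use an argument from [7] to obtain a $1/\alpha$-approximation algorithm, where each nominal cost is assumed to be at least $\alpha$ times its upper bound. They ask whether the budgeted problem is tractable in these classes of graphs, and whether its discrete version has a compact mixed integer programming (MIP) formulation in acyclic digraphs.

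The same authors later proved that the discrete budgeted problem is not approximable in layered digraphs [10]. Their construction also implies that $1/\alpha$ cannot be improved in that class (see Section 4.3). Much less is known about series-parallel digraphs. Goerigk, Lendl and Wulf [5] proved weak NP-hardness for chains of parallel arcs. For those graphs they also gave a compact MIP formulation and a polynomial algorithm for the adversarial problem. Under a continuous budget, that special case is polynomially solvable [11]. Strengthening the weak NP-hardness for series-parallel digraphs is posed as an open problem in [10]. In particular, the known results leave room for an FPTAS in this class.

In this paper we ask how far the ratio $1/\alpha$ of [8] can be lowered in series-parallel digraphs. The relevant number is the midpoint between $1$ and $1/\alpha$,
$$\theta(\alpha)=\frac{1+\alpha}{2\alpha}.$$
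We prove that every ratio below $\theta(\alpha)$ is NP-hard, and that no finite ratio is possible for arbitrary intervals unless P = NP. We also prove that the exact problem is strongly $\Sigma^p_2$-complete, which rules out a compact MIP formulation unless NP = coNP. These results hold in graphs that are both layered and series-parallel, with the budget and the recovery parameter being part of the input.

We then show that $\theta(\alpha)$ is attained in quasi-polynomial time for integer second-stage costs and a bounded optimal value. This class contains the instances from our approximation lower bound. For unrestricted costs we do not close the gap between $\theta(\alpha)$ and $1/\alpha$, which is a factor of less than two.

Section 2 gives the definitions and summarizes the results. Section 3 contains the two reductions, and Section 4 contains the algorithm.

## 2 Recoverable robust shortest path problem

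Let $G=(V,A)$ be an acyclic multidigraph with $m\ge 2$ arcs, and let $\Phi$ be the set of its $s$-$t$ paths, viewed as arc sets. Each arc $e$ has a first-stage cost $C_e\ge0$ and a second-stage cost interval $[\hat c_e,\overline c_e]$, where $0\le \hat c_e\le\overline c_e$. We call $\hat c_e$ the *nominal* cost. The cost of a path is the sum of the costs of its arcs. An instance is *$\alpha$-bounded* if $\hat c_e\ge\alpha\overline c_e$ for all $e\in A$.

For an integer *recovery parameter* $k\ge 0$, the neighborhood of $X\in\Phi$ is
$$\Phi(X,k)=\{Y\in\Phi:\ d(X,Y)\le k\},\qquad d(X,Y)=\mu\,|Y\setminus X|+\nu\,|X\setminus Y|.$$
The choices $(\mu,\nu)=(1,0),(0,1),(1,1)$ give the *arc inclusion*, *arc exclusion* and *arc symmetric difference* neighborhoods, respectively. Every statement below holds for each of the three. Since $d(X,Y)\le m$, we may assume $k\le m$.

Under discrete budgeted uncertainty, at most $\Gamma$ second-stage costs exceed their nominal values. Raising a cost never helps the decision maker, so it suffices to consider extreme scenarios. For $S\subseteq A$, let $c^S_e=\overline c_e$ if $e\in S$ and $c^S_e=\hat c_e$ otherwise. We call $S$ an *attack* if $|S|\le\Gamma$. The *adversarial problem* is to compute, for a given $X$,
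$$R(X)=\max_{|S|\le\Gamma}\ \min_{Y\in\Phi(X,k)}c^S(Y).$$
The *recoverable robust shortest path problem* is
$$\text{Rec Rob SP}:\qquad \mathrm{OPT}=\min_{X\in\Phi}\big(C(X)+R(X)\big).$$

An *arc series-parallel* (ASP) multidigraph is built from single arcs by two operations. The series composition $G_1\circ G_2$ glues the sink of $G_1$ to the source of $G_2$. The parallel composition $G_1\parallel G_2$ glues the two sources and the two sinks. The construction is described by a binary decomposition tree $\mathcal T$, which can be found in linear time [15]. For a node $\sigma$ of $\mathcal T$, we write $G_\sigma$ for the corresponding subgraph and $\Phi_\sigma$ for the set of its source-sink paths. An ASP multidigraph is *layered* exactly when all its $s$-$t$ paths have the same number of arcs.

**Table 1.** Results for Rec Rob SP in ASP multidigraphs. The lower bounds hold for layered ASP multidigraphs.

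| Instances | Lower bound | Upper bound |
|---|---|---|
| arbitrary intervals | every finite ratio is NP-hard (Theorem 1) | none |
| $\alpha$-bounded | every ratio below $\theta(\alpha)$ is NP-hard (Theorem 1) | $1/\alpha$ in polynomial time [8] |
| $\alpha$-bounded, integer costs, bounded OPT | every ratio below $\theta(\alpha)$ is NP-hard (Corollary 2) | $\theta(\alpha)$ in quasi-polynomial time (Theorem 3) |
| exact decision version | strongly $\Sigma_2^p$-hard (Theorem 2) | in $\Sigma^p_2$ |

## 3 Hardness results

### 3.1 Building blocks

As in [8, 10], we use large costs to reserve some arcs for one of the two stages. Given a number $M$, we use four types of arcs.

| Type | $C_e$ | $[\hat c_e,\overline c_e]$ |
|---|---|---|
| shared | $0$ | $[0,0]$ |
| first-stage | $0$ | $[M,M]$ |
| free | $M$ | $[0,0]$ |
| toll | $M$ | specified in each reduction |

A first-stage path $X$ is *proper* if it has only shared and first-stage arcs. A second-stage path $Y$ is *proper* if it has no first-stage arc. Two such paths can meet only in shared arcs. The next lemma lets us ignore path lengths in the constructions.

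**Lemma 1.** *Let $G$ be an ASP multidigraph with arcs of the four types, let $\Gamma$ be a budget, and let $q$ be a positive integer. In time polynomial in $q$ and the size of $G$, one can construct an instance of Rec Rob SP in a layered ASP multidigraph, by adding only first-stage and free arcs, with the following property. For every $UB\in[0,M)$, we have $\mathrm{OPT}\le UB$ if and only if*

$(\ast)$ *$G$ has a proper path $X$ such that for every attack $S$ there is a proper path $Y$ with $|X\cap Y|\ge q$ and $c^S(Y)\le UB$.*

*Proof.* A *pad* is a first-stage arc in parallel with a free arc. Process the parallel compositions bottom-up. At each of them, append pads in series to the shorter side until both sides have the same length. Finally, append $q$ pads to the whole graph. All $s$-$t$ paths now have the same number $\ell$ of arcs, where $q\le\ell\le |A|+q$.

Set $k=\ell-q$ for the inclusion and exclusion neighborhoods, and $k=2(\ell-q)$ for the symmetric difference neighborhood. Then $Y\in\Phi(X,k)$ if and only if $|X\cap Y|\ge q$.

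A proper path of either stage crosses a pad in exactly one way and at no cost, and the two ways are different. So padding changes neither the costs nor the intersections of proper paths. A path that is not proper costs at least $M>UB$, and a proper first-stage path costs $0$. ∎

For positive integers $\gamma$ and $\lambda$, the *item* $I(\gamma,\lambda)$ is the graph
$$(\text{free arc})\ \parallel\ \Big(\big(\text{one first-stage arc and }\gamma\text{ toll arcs in parallel}\big)\circ\big(\text{path of }\lambda\text{ shared arcs}\big)\Big).$$
We call $\lambda$ its *length*. A proper path $X$ can cross an item in only one way. If it does so, we say that $X$ *owns* the item.

A proper path $Y$ that crosses an item either *skips* it along the free arc or *buys* it by paying for one toll arc. Buying contributes $\lambda$ to $|X\cap Y|$ if $X$ owns the item, and nothing otherwise.

### 3.2 Hardness of approximation

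In the NP-complete Vertex Cover problem [4], we are given a graph with vertex set $[n]=\{1,\dots,n\}$ and edge set $E$, and an integer $K\le n$. We ask whether some set of at most $K$ vertices meets every edge.

**Lemma 2.** *Let $\alpha\in[0,1)$ be rational. There is a polynomial-time reduction from Vertex Cover to Rec Rob SP in layered ASP multidigraphs, with $C_e\in\{0,3\}$ and intervals $[0,0]$, $[3,3]$ and $[\alpha,1]$, such that $\mathrm{OPT}\le2\alpha$ for Yes-instances and $1+\alpha\le \mathrm{OPT}\le2$ for No-instances.*

*Proof.* Let $M=3$ and give every toll arc the interval $[\alpha,1]$. Put
$$q=2n+2,\qquad Z=\tfrac32n(n+1),\qquad K'=\tfrac12n(n+1)+K,\qquad Q=Z+K'+1.$$

The first part of the graph lets $X$ choose a nondecreasing sequence. For $i\in[n]$, the *step* $D_i$ is the parallel composition of three branches, numbered $x=0,1,2$. Branch $x$ consists of $x$ shared arcs in series with the *step item* $I\big((3-x)(n-i+1),\,q\big)$. The *exit* $B_i$ consists of $Q$ parallel toll arcs. Let $L_{n+1}$ be a single first-stage arc, and let
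$$L_i=D_i\circ(B_i\parallel L_{i+1}),\qquad i=n,\dots,1 .$$
The *ladder* is $L_1$ in parallel with a free arc.

A proper path $Y$ either skips the ladder, or crosses $D_1,\dots,D_j$ and leaves through $B_j$ for some $j$. A proper path $X$ crosses all the steps. Let $x_i$ be its branch in $D_i$, and let $o_j=x_1+\dots+x_j$. The number of toll arcs in the step items owned by $X$ is
$$\sum_{i\in[n]}(3-x_i)(n-i+1)=Z-\sum_{j\in[n]}o_j .$$

The second part of the graph places demands on this sequence. For $j\in[n]$ and $p\in[n+1]$, define the *demand item*
$$J(j,p)=I\big(Q(n-j+1)-Z,\ q-p\big).$$
We say that its demand is *met* if $o_j\ge p$. Let
$$T(j,p)=J(j,p)\circ J(n+1-j,1).$$
The second item ensures that $T(j,p)$ has exactly $Q(n+1)-2Z$ toll arcs, whatever $j$ and $p$ are.

The graph $G$ is the series composition of

- the ladder,
- the graphs $T(j,j)$ for $j\in[n]$,
- the graphs $T(u,u+1)\parallel T(v,v+1)$ for $\{u,v\}\in E$.

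For every proper $X$, the owned demand items contain $N_0=(n+|E|)\big(Q(n+1)-2Z\big)$ toll arcs in total. We set
$$\Gamma=N_0+Z-K'-1$$
and apply Lemma 1. The number of toll arcs in all the items owned by $X$ is then
$$N(X)=\Gamma+1+K'-\sum_{j\in[n]}o_j. \tag{1}$$
An item or an exit is *blocked* by $S$ if all its toll arcs belong to $S$. Otherwise it is *open*.

Every proper $X$ owns at least two demand items, and each of them has length at least $q-n-1=q/2$. Buying two of them and skipping everything else shows that $\mathrm{OPT}\le2$.

*Yes-instances.* Let $U$ be a vertex cover with $|U|\le K$. Put $o_0=0$, $o_j=j+1$ for $j\in U$, and $o_j=j$ for the other $j\in[n]$. Then $x_j=o_j-o_{j-1}\in\{0,1,2\}$. Let $X$ take these branches in the ladder and, for each edge, a graph $T(u,u+1)$ with $u\in U$. All owned demands are met, and $N(X)>\Gamma$ by (1).

Suppose that, under some $S\subseteq A$, no proper $Y$ has $|X\cap Y|\ge q$ and $c^S(Y)\le2\alpha$. Then the following three statements hold.

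(a) At most one owned demand item is open. Otherwise $Y$ could buy two open ones and skip everything else.

(b) If an owned item $J(j,p)$ is open, then $B_j,\dots,B_n$ are blocked. Otherwise $Y$ could follow the branches of $X$ to an open exit $B_{j'}$ with $j'\ge j$, and buy only $J(j,p)$. This gives $|X\cap Y|=o_{j'}+q-p\ge q$.

(c) If an owned step item is open, then $B_n$ is blocked. Otherwise $Y$ could buy only this item and leave through $B_n$.

If some owned $J(j,p)$ is open, then (a) and (b) give
$$|S|\ge N_0-\big(Q(n-j+1)-Z\big)+Q(n-j+1)=N_0+Z>\Gamma.$$
If all owned demand items are blocked and some owned step item is open, then (c) gives $|S|\ge N_0+Q>\Gamma$. If all owned items are blocked, then $|S|\ge N(X)>\Gamma$. Hence $S$ is not an attack, and $(\ast)$ holds with $UB=2\alpha$.

*No-instances.* Fix a proper $X$. We first show that every proper $Y$ with $|X\cap Y|\ge q$ buys an owned item and uses at least two toll arcs. It buys an owned item because $X$ has only $o_n\le2n<q$ shared arcs outside the items. If this is a step item, then $Y$ also uses an exit. If it is a demand item, then its length is less than $q$, so $Y$ buys another item or enters the ladder and uses an exit.

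It is therefore enough to find an attack $S$ that meets every such $Y$, since then $c^S(Y)\ge1+\alpha$.

If $\sum_jo_j>K'$, then $N(X)\le\Gamma$ by (1), and we block all the owned items.

Assume now that $\sum_jo_j\le K'$. Suppose that all owned demands were met. Then $o_j\ge j$ for all $j$, and $\{j:o_j\ge j+1\}$ would be a vertex cover of size at most $\sum_j(o_j-j)\le K$. Hence $X$ owns an item $J(j,p)$ with $o_j<p$. Let $S$ consist of the toll arcs of all the other owned items and of the exits $B_{j+1},\dots,B_n$. By (1),
$$|S|=N(X)-\big(Q(n-j+1)-Z\big)+Q(n-j)=N(X)-K'-1\le\Gamma .$$
A proper $Y$ that avoids $S$ buys no owned item other than $J(j,p)$. It also skips the ladder or leaves it through one of $B_1,\dots,B_j$. Thus $|X\cap Y|\le(q-p)+o_j<q$, as required.

So $(\ast)$ fails for every $UB<1+\alpha$. ∎

The instances in Lemma 2 are $\alpha$-bounded, and for $\alpha>0$ the gap is $\theta(\alpha)$. For $\alpha=0$, the lemma separates $\mathrm{OPT}=0$ from $\mathrm{OPT}\ge1$. This proves the following theorem.

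**Theorem 1.** *Consider Rec Rob SP in layered ASP multidigraphs, with $k$ and $\Gamma$ part of the input.*

1. *For every rational $\alpha\in(0,1)$, it is NP-hard to approximate $\alpha$-bounded instances within any factor smaller than $\theta(\alpha)$.*
2. *For arbitrary intervals, it is strongly NP-hard to decide whether $\mathrm{OPT}=0$. Hence the problem is not approximable within any factor unless P = NP.*

Parallel arcs are not essential. To remove them, subdivide every arc, give one of the two halves zero costs, and double $k$.

### 3.3 Compact mixed integer programming formulations

In the $\exists\forall$3-DNF problem, we are given a formula $\phi(\boldsymbol x,\boldsymbol y)$ in disjunctive normal form with at most three literals per term. We ask whether some assignment to $\boldsymbol x$ makes $\phi$ true for all assignments to $\boldsymbol y=(y_1,\dots,y_n)$. This problem is $\Sigma_2^p$-complete [14].

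We encode the literals by small integers whose short sums are distinct. Numbers of this (Sidon) type were used by Caprara et al. [3] to prove NP-hardness of knapsack interdiction under unary encoding.

**Theorem 2.** *For every fixed $\alpha\in[0,1)$, the decision version of Rec Rob SP is $\Sigma^p_2$-complete for $\alpha$-bounded instances in layered ASP multidigraphs, even if all costs are integers bounded by a polynomial in $m$.*

*Proof.* Given $X$ and $S$, a cheapest path in $\Phi(X,k)$ can be found in polynomial time in acyclic multidigraphs [8]. So the problem is in $\Sigma_2^p$.

For hardness, number all the literals $1,\dots,N$. Let $b$ be the least integer with $b>N^4$ and $b\ge\alpha(b+1)$. Define
$$a_i=i+i^2b+i^3b^2+b^3,\qquad a(P)=\sum_{i\in P}a_i\quad\text{for }P\subseteq[N].$$
No carries occur in base $b$, so $a(P)$ determines $|P|$ and the first three power sums of $P$. By Newton's identities,
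$$a(P)=a(P')\ \text{ and }\ |P|\le3\quad\Longrightarrow\quad P=P'. \tag{2}$$

Let $q=2a([N])+1$ and $M=q+1$. Let $\mathcal F$ consist of the terms of $\phi$, viewed as sets of literals, and of the pairs $\{y_j,\neg y_j\}$ for $j\in[n]$. Create a *literal item* $I(1,a_i)$ for each literal $i$, and a *selector* $I(1,q-a(P))$ for each $P\in\mathcal F$. The toll arc of an item of length $\lambda$ has the interval $[\lambda,\lambda+1]$ if the item represents a $\boldsymbol y$-literal, and $[\lambda,\lambda]$ otherwise. The instance is $\alpha$-bounded because $a_i\ge b$.

For each $\boldsymbol x$-variable, compose its two literal items in parallel. Let $G$ be the series composition of these graphs and of all the remaining items. Set $\Gamma=n$ and apply Lemma 1. All lengths are polynomial in $N$, so the reduction is polynomial.

A proper $X$ corresponds to an assignment to $\boldsymbol x$. It owns the items of the true $\boldsymbol x$-literals, the items of all $\boldsymbol y$-literals, and all selectors. We may assume that attacks contain only toll arcs of $\boldsymbol y$-literals, since no other cost can change. Call a literal *available* if its item is owned and its toll arc is not in $S$.

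Every bought item costs at least its length. Hence a proper $Y$ has $|X\cap Y|\ge q$ and $c^S(Y)\le q$ exactly when it buys only owned items, at nominal cost, and their lengths sum to $q$. Each selector is longer than $q/2$, while all the literal items together are shorter than $q$. So such a $Y$ buys exactly one selector, say that of $P$. By (2), the literal items it buys are exactly those of $P$. Consequently, a suitable $Y$ exists if and only if some $P\in\mathcal F$ consists of available literals.

If $S$ misses one of the pairs $\{y_j,\neg y_j\}$, then this pair is such a set. Otherwise, as $|S|\le n$, the attack hits each pair exactly once. The available $\boldsymbol y$-literals then form an assignment, and every assignment arises in this way. For such an attack, a suitable $P$ exists exactly when some term of $\phi$ is true. Thus $\mathrm{OPT}\le q$ if and only if we started from a Yes-instance. ∎

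By a *compact MIP formulation* we mean a mixed integer linear minimization problem with optimal value OPT that can be constructed in polynomial time. Such a formulation would place the decision problem in NP (see, e.g., [16]).

**Corollary 1.** *Unless NP = coNP, Rec Rob SP under discrete budgeted uncertainty has no compact MIP formulation, even in layered ASP multidigraphs.*

## 4 Approximation algorithm

In this section, $G$ is an ASP multidigraph, not necessarily layered. The instance is $\alpha$-bounded with $\alpha\in(0,1]$, and all $\hat c_e$ and $\overline c_e$ are integers. We fix an integer $W\ge0$, which is a guess for the second-stage cost.

An exact dynamic program over $\mathcal T$ would record how many attacked arcs are needed to force each possible recovery distance. The number of such tables can be exponential. We round the distances down to a grid of logarithmic size, so a recovery path may exceed the bound $k$. We then show that such a path can be repaired by replacing a part that accounts for at most $W/2$ of the cost.

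### 4.1 Rounded recovery distances

Fix $X\in\Phi$. A node $\sigma$ of $\mathcal T$ is *active* if $X$ has an arc in $G_\sigma$. In that case the arcs of $X$ in $G_\sigma$ form a path $X_\sigma\in\Phi_\sigma$. Both children of an active series node are active. An active parallel node $\sigma$ has one active child. Its other child $\tau$ is called a *bypass*, and we put $X_\tau=X_\sigma$.

The active nodes and the bypasses form a tree $\mathcal T_X$, whose leaves are the arcs of $X$ and the bypasses. Let $\varrho$ be its root. For $\sigma\in\mathcal T_X$, the *distance* of $Y\in\Phi_\sigma$ is $d(X_\sigma,Y)$. Distances add up at series nodes and are unchanged at parallel nodes.

For $S\subseteq A$ and a *level* $w\in\{0,\dots,W\}$, define
$$f^S_\sigma(w)=\min\{d(X_\sigma,Y):\ Y\in\Phi_\sigma,\ c^S(Y)\le w\},\qquad \mathrm{lo}_\sigma(w)=f^{\emptyset}_\sigma(w),$$
where $\min\emptyset=\infty$. Let $\sigma$ have children $\tau,\tau'$ in $\mathcal T_X$. Then $f^S_\sigma=\min\{f^S_\tau,f^S_{\tau'}\}$ at a parallel node and $f^S_\sigma=f^S_\tau\oplus f^S_{\tau'}$ at a series node, where
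$$(f\oplus f')(w)=\min_{0\le u\le w}\big(f(u)+f'(w-u)\big).$$

Let $\mathrm{side}(\sigma)$ contain, for each series node that is a proper ancestor of $\sigma$, its child that is not on the path from $\varrho$ to $\sigma$. A *completion* of $\sigma$ is a choice of one path from $\Phi_\tau$ for each $\tau\in\mathrm{side}(\sigma)$. It extends any path of $\Phi_\sigma$ to an $s$-$t$ path, and both costs and distances add up. Let $\mathrm{out}_\sigma(w)$ be the least distance of a completion of nominal cost at most $w$. In particular, $\mathrm{out}_\varrho\equiv0$. Put
$$\mathrm{hi}_\sigma(w)=k-\mathrm{out}_\sigma(W-w),\qquad z_\sigma=\sum_{\tau\in\mathrm{side}(\sigma):\ \mathrm{lo}_\tau(0)<\infty}\mathrm{lo}_\tau(0).$$

The *grid* $\Lambda_\sigma(w)$ consists of the integers $v$ with $\mathrm{lo}_\sigma(w)\le v\le\mathrm{hi}_\sigma(w)$ such that either $v=\mathrm{lo}_\sigma(w)$ or, for some $h\in\{1,2,4,\dots\}$,
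$$h\mid v+z_\sigma\qquad\text{and}\qquad\min\{v-\mathrm{lo}_\sigma(w),\ \mathrm{hi}_\sigma(w)-v\}\le14Wh. \tag{3}$$
So the grid is fine near both ends of its range. The shift $z_\sigma$ will prevent rounding errors from accumulating along long branches of the tree.

The grid is contained in $[0,m]$, so only $h\le2m$ matters in (3). Each $h$ contributes $O(W+1)$ points. Hence
$$|\Lambda_\sigma(w)|=O\big((W+1)\log m\big). \tag{4}$$

We define functions $v^S_\sigma$ and their roundings $g^S_\sigma$ bottom-up:

- At a leaf of $\mathcal T_X$, let $v^S_\sigma=f^S_\sigma$.
- At a parallel node, let $v^S_\sigma=\min\{g^S_\tau,g^S_{\tau'}\}$.
- At a series node, let $v^S_\sigma=g^S_\tau\oplus g^S_{\tau'}$.

If $v^S_\sigma(w)>\mathrm{hi}_\sigma(w)$, then $g^S_\sigma(w)=\infty$. Otherwise $g^S_\sigma(w)$ is the largest point of $\Lambda_\sigma(w)$ that does not exceed $v^S_\sigma(w)$. By induction, $v^S_\sigma\ge\mathrm{lo}_\sigma$ and $g^S_\sigma\ge\mathrm{lo}_\sigma$, so this point exists.

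**Lemma 3.** *If $f^S_\sigma(w)\le\mathrm{hi}_\sigma(w)$, then $g^S_\sigma(w)\le v^S_\sigma(w)\le f^S_\sigma(w)$. In particular, if some $Y\in\Phi(X,k)$ has $c^S(Y)\le W$, then $g^S_\varrho(W)<\infty$.*

*Proof.* We use induction, the case of a leaf being clear. The children of a parallel node have the same function $\mathrm{hi}$ as the node itself, so we apply the hypothesis to the child that attains the minimum.

At a series node, write $f^S_\sigma(w)=f^S_\tau(u)+f^S_{\tau'}(w-u)$. Since $\mathrm{out}_\tau(W-u)\le\mathrm{out}_\sigma(W-w)+\mathrm{lo}_{\tau'}(w-u)$, we get
$$\mathrm{hi}_\tau(u)\ge\mathrm{hi}_\sigma(w)-f^S_{\tau'}(w-u)\ge f^S_\tau(u).$$
The same argument applies to $\tau'$. So the hypothesis holds for both children, and $v^S_\sigma(w)\le f^S_\sigma(w)\le\mathrm{hi}_\sigma(w)$.

The last statement follows from $\mathrm{hi}_\varrho(W)=k$. ∎

Since $\alpha>0$, an arc of nominal cost $0$ costs $0$ in every scenario. Thus $f^S_\sigma(0)=\mathrm{lo}_\sigma(0)$, and Lemma 3 gives
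$$g^S_\sigma(0)<\infty\quad\Longrightarrow\quad g^S_\sigma(0)=v^S_\sigma(0)=\mathrm{lo}_\sigma(0). \tag{5}$$

**Lemma 4.** *If $g^S_\varrho(W)<\infty$, then some path in $\Phi(X,k)$ costs at most $\theta(\alpha)W$ under $c^S$.*

*Proof.* For $W=0$ this follows from (5), so let $W\ge1$.

Trace back the computation of $g^S_\varrho(W)$. This gives a subtree $\mathcal D$ of $\mathcal T_X$ with levels $w_\sigma$, where $w_\varrho=W$. An inner parallel node has one child in $\mathcal D$, at the same level. An inner series node has two children in $\mathcal D$, whose levels sum to its own. From now on we omit $S$ and the argument $w_\sigma$, so that
$$\mathrm{lo}_\sigma\le g_\sigma\le v_\sigma\le\mathrm{hi}_\sigma\qquad(\sigma\in\mathcal D).$$

At each leaf $\sigma$ of $\mathcal D$, choose a path $Y_\sigma$ that attains $f^S_\sigma(w_\sigma)$. Concatenating these paths gives, for every $\sigma\in\mathcal D$, a path $Y_\sigma\in\Phi_\sigma$ with $c^S(Y_\sigma)\le w_\sigma$. Let $r_\sigma$ be its distance, and let $Y=Y_\varrho$. Call $v_\sigma-g_\sigma$ the *loss* at $\sigma$. Then $r_\sigma-v_\sigma$ is the total loss at the proper descendants of $\sigma$ in $\mathcal D$. If $r_\varrho\le k$, then $Y$ is the required path. So assume that $r_\varrho>k$.

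We will replace a part of $Y$ of level $w\le W/2$ by a part of *nominal* cost at most $w$. The rest of $Y$ costs at most $W-w$ under $c^S$. So the new path costs at most
$$W-w+\frac{w}{\alpha}\le W+\Big(\frac1\alpha-1\Big)\frac W2=\theta(\alpha)W. \tag{6}$$

The nodes of $\mathcal D$ with level above $W/2$ form a path that starts at $\varrho$. Let $\pi$ be its last node. If $\pi$ is a leaf, then $r_\pi=v_\pi\le k-\mathrm{out}_\pi(W-w_\pi)$. In this case we keep $Y_\pi$, take a completion that attains $\mathrm{out}_\pi(W-w_\pi)$, and apply (6).

Otherwise $\pi$ is a series node, with children $\tau_1$ and $\tau_2$. Split $Y$ into three parts: its completion of $\pi$, the path $Y_{\tau_1}$ and the path $Y_{\tau_2}$. Their levels are $W-w_\pi$, $w_{\tau_1}$ and $w_{\tau_2}$, and each is at most $W/2$. Define their *slacks*
$$\delta_0=r_\varrho-r_\pi-\mathrm{out}_\pi(W-w_\pi),\qquad \delta_1=r_{\tau_1}-\mathrm{lo}_{\tau_1},\qquad\delta_2=r_{\tau_2}-\mathrm{lo}_{\tau_2}.$$
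Thus $\delta_i\ge0$ is the largest decrease in distance that can be obtained by replacing part $i$ with one whose nominal cost is at most its level. Let $\delta=\delta_0+\delta_1+\delta_2$. We will prove that
$$r_\varrho\le k+\delta/3. \tag{7}$$
Replacing the part with the largest slack then gives a path in $\Phi(X,k)$, and (6) finishes the proof.

*Step 1: every distance is close to an end of its range.* We claim that
$$\min\{r_\sigma-\mathrm{lo}_\sigma,\ \mathrm{hi}_\sigma-r_\sigma\}\le\delta\qquad(\sigma\in\mathcal D). \tag{8}$$

Suppose that $\sigma$ is not on the path from $\varrho$ to $\pi$. Then $Y_\sigma$ lies in one of the three parts. Replacing $Y_\sigma$ by a path that attains $\mathrm{lo}_\sigma$ keeps the nominal cost of this part within its level. Hence $r_\sigma-\mathrm{lo}_\sigma$ is at most the slack of the part.

Suppose that $\sigma$ is on the path from $\varrho$ to $\pi$. Replace the completion of $\sigma$ in $Y$ by one that attains $\mathrm{out}_\sigma(W-w_\sigma)$. This changes only the completion of $\pi$ and keeps its nominal cost within $W-w_\pi$. Hence
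$$\mathrm{hi}_\sigma-r_\sigma<r_\varrho-r_\sigma-\mathrm{out}_\sigma(W-w_\sigma)\le\delta_0,$$
where the first inequality uses $k<r_\varrho$. This proves (8).

*Step 2: runs.* By (5), there is no loss at level $0$. Partition the nodes of $\mathcal D$ with positive level into *runs*, that is, maximal downward paths on which the level is constant. A run ends at a leaf or at a series node whose children both have positive level. At most $W$ leaves have positive level, so there are at most $2W-1$ runs.

If $\tau$ is a child of $\sigma$ in the same run, then
$$v_\sigma+z_\sigma=g_\tau+z_\tau. \tag{9}$$
This is clear at a parallel node. At a series node, the other child $\tau'$ has level $0$. So (5) gives $v_\sigma=g_\tau+\mathrm{lo}_{\tau'}(0)$, while $z_\tau=z_\sigma+\mathrm{lo}_{\tau'}(0)$.

*Step 3: the total loss.* Let $h\ge1$ be the largest power of two with $6W(h-1)\le\delta$. Then $\delta<12Wh$. For $\sigma\in\mathcal D$, let $v'_\sigma$ be the largest integer such that $v'_\sigma\le v_\sigma$ and $h\mid v'_\sigma+z_\sigma$. We show by bottom-up induction that
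$$r_\sigma-v_\sigma\le(2W-1)(h-1)\qquad\text{and}\qquad g_\sigma\ge v'_\sigma. \tag{10}$$

Assume (10) for all proper descendants of $\sigma$. These descendants meet each run in a lower segment, possibly empty. Follow such a segment upwards. By (9) and the second inequality of (10), the numbers $v_\tau+z_\tau$ and $g_\tau+z_\tau$ do not increase, and they stay in a single interval $[jh,\,jh+h-1]$. So the total loss on the segment is at most $h-1$. Summing over the runs gives the first inequality of (10) for $\sigma$.

It follows that $r_\sigma-2Wh\le v'_\sigma\le r_\sigma$. If $v'_\sigma\le\mathrm{lo}_\sigma$, then $g_\sigma\ge v'_\sigma$ holds trivially. Otherwise $\mathrm{lo}_\sigma<v'_\sigma\le\mathrm{hi}_\sigma$, and (8) gives
$$\min\{v'_\sigma-\mathrm{lo}_\sigma,\ \mathrm{hi}_\sigma-v'_\sigma\}\le\delta+2Wh\le14Wh.$$
So $v'_\sigma$ is a grid point by (3), and again $g_\sigma\ge v'_\sigma$. This proves (10).

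At the root we have $v_\varrho\le k$. Therefore $r_\varrho\le k+2W(h-1)\le k+\delta/3$, which is (7). ∎

### 4.2 Choosing the first-stage path

Call $X$ *accepted* if $g^S_\varrho(W)<\infty$ for every attack $S$. By Lemmas 3 and 4,
$$R(X)\le W\ \Longrightarrow\ X\text{ is accepted}\ \Longrightarrow\ R(X)\le\theta(\alpha)W. \tag{11}$$
Below, $|\mathcal I|$ denotes the size of the instance and $\kappa$ denotes a sufficiently large absolute constant.

**Lemma 5.** *In time $m^{(\kappa(W+1)\log m)^{W+1}}|\mathcal I|^{O(1)}$, one can find an accepted path of minimum first-stage cost or conclude that none exists.*

*Proof.* We first deal with the bypasses. For every node $\sigma$ of $\mathcal T$, let
$$\varphi^S_\sigma(w)=\min\{|Y|:\ Y\in\Phi_\sigma,\ c^S(Y)\le w\}.$$
These functions obey the same recurrences as $f^S_\sigma$, and there are at most $(m+2)^{W+1}$ possible functions. So in time $m^{O(W+1)}$ we can compute bottom-up, for every $\sigma$ and every function $\varphi$, the least $|S|$ with $\varphi^S_\sigma=\varphi$. If $\sigma$ is a bypass, then $f^S_\sigma(w)=\mu\varphi^S_\sigma(w)+\nu|X_\sigma|$ when $\varphi^S_\sigma(w)$ is finite, and $f^S_\sigma(w)=\infty$ otherwise.

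A *context* is a pair $(\mathrm{out},z)$, where $\mathrm{out}:\{0,\dots,W\}\to\{0,\dots,m,\infty\}$ and $z\in\{0,\dots,m\}$. The pair $(\mathrm{out}_\sigma,z_\sigma)$ of an active node is always a context.

The children of a parallel node inherit its context. A child $\tau$ of a series node, with sibling $\tau'$, has the context
$$\big(\mathrm{out}\oplus\mathrm{lo}_{\tau'},\ z+\mathrm{lo}_{\tau'}(0)\big), \tag{12}$$
where the term $\mathrm{lo}_{\tau'}(0)$ is omitted if it is infinite. Hence a path $X_\sigma\in\Phi_\sigma$ and a context for $\sigma$ determine $g^S_\sigma$ for every $S$. Moreover, $g_\sigma^S$ depends only on the arcs of $S$ that lie in $G_\sigma$.

The *record* of $X_\sigma$ in a given context consists of the context, the number $|X_\sigma|$, the function $\mathrm{lo}_\sigma$, and the table
$$\Theta_\sigma(g)=\min\{|S|:\ g^S_\sigma=g\}.$$
The first three components take at most $(m+2)^{2W+4}$ values, and they determine the grids at $\sigma$. Once they are fixed, (4) leaves $\big(O((W+1)\log m)\big)^{W+1}$ possible functions $g$. Each entry of the table takes at most $m+2$ values. So the number of records per node is at most $m^{(O((W+1)\log m))^{W+1}}$.

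We process $\mathcal T$ bottom-up. For each record generated, we keep a path of least first-stage cost among those generated with this record. At a node $\sigma$ we try every context and proceed as follows.

- If $\sigma$ is an arc, we compute the record directly.
- If $\sigma$ is a series node, we try all pairs of stored records of its children $\tau,\tau'$ whose contexts agree with (12), and concatenate their paths. The arc sets of the children are disjoint. So $\Theta_\sigma(g)$ is the minimum of $\Theta_\tau(g')+\Theta_{\tau'}(g'')$ over all $g',g''$ such that $g'\oplus g''$ rounds to $g$.
- If $\sigma$ is a parallel node, we try each child as the active one, with each of its stored records that has the given context. The function $\mathrm{lo}$ and the table of the bypass are determined by the context, by $|X_\sigma|$ and by the precomputed values. We combine the tables as above, with $\min$ in place of $\oplus$.

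In each case the new record depends only on the context and the records used, and not on the stored paths. Induction now gives two facts. First, every stored path has the record under which it is stored. Second, for every $X\in\Phi$ and every active node $\sigma$, the record of $X_\sigma$ in its true context is stored with a path of first-stage cost at most $C(X_\sigma)$.

At the root, the true context is $(0,0)$. A path is accepted exactly when $\Theta_\varrho(g)>\Gamma$ for every $g$ with $g(W)=\infty$. We return a cheapest stored path with this context and this property. The running time is polynomial in $|\mathcal I|$ and in the bound on the number of records. ∎

**Theorem 3.** *Consider an $\alpha$-bounded instance of Rec Rob SP in an ASP multidigraph, where $\alpha\in(0,1]$ and all $\hat c_e,\overline c_e$ are integers. Let $X^*$ be an optimal path, and suppose that an integer $\overline W\ge R(X^*)$ is given. Then a path $X$ with*
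$$C(X)+R(X)\le C(X^*)+\theta(\alpha)R(X^*)\le\theta(\alpha)\,\mathrm{OPT}$$
*can be found in time $m^{(\kappa(\overline W+1)\log m)^{\overline W+1}}|\mathcal I|^{O(1)}$. This time is quasi-polynomial for fixed $\overline W$.*

*Proof.* Apply Lemma 5 for $W=0,\dots,\overline W$. Among the paths $X_W$ that are found, return one that minimizes $C(X_W)+\theta(\alpha)W$. By (11), this quantity bounds the total cost of $X_W$ from above. The number $R(X^*)$ is an integer, and for $W=R(X^*)$ the path $X^*$ is accepted. So for this $W$ we have $C(X_W)\le C(X^*)$. ∎

### 4.3 The approximation threshold

Let $\alpha=a/b$ with positive integers $a<b$. Multiplying all costs in Lemma 2 by $b$ gives instances with integer costs and $\mathrm{OPT}\le2b$. Together with Theorem 3, this yields matching bounds.

**Corollary 2.** *Fix $\alpha=a/b\in(0,1)$ and an integer $\overline W\ge2b$. For $\alpha$-bounded instances in ASP multidigraphs with integer costs and $\mathrm{OPT}\le\overline W$, the ratio $\theta(\alpha)$ can be achieved in quasi-polynomial time, and achieving any smaller ratio is NP-hard.*

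The algorithm cannot be extended to all layered digraphs unless NP has quasi-polynomial time algorithms. The proof of [10, Theorem 4] shows that it is NP-hard to distinguish $\mathrm{OPT}=0$ from $\mathrm{OPT}=1$ in layered digraphs with zero first-stage costs. In those instances the arcs leaving $s$ have the interval $[0,1]$, and all other arcs have the interval $[0,0]$ or $[1,1]$. Replacing $[0,1]$ by $[\alpha,1]$ turns the two values into $\alpha$ and $1$. So, after scaling by $b$, the threshold under the restrictions of Corollary 2 is $1/\alpha$ in layered digraphs, while it is $\frac12(1+1/\alpha)$ in series-parallel ones.

## 5 Conclusion

We have examined the recoverable robust shortest path problem with a discrete budget in graphs that are both layered and series-parallel. Unless P = NP, the relative error $1/\alpha-1$ of the algorithm from [8] can at best be halved in these graphs, and no guarantee is possible for arbitrary intervals. The exact problem is strongly $\Sigma_2^p$-complete, so the compact formulation known for chains of parallel arcs does not extend to series-parallel digraphs unless NP = coNP. For integer costs and a bounded optimal value, the error can indeed be halved in quasi-polynomial time.

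Two questions remain open. The first is whether the ratio $\theta(\alpha)$ can be achieved, or approached, in series-parallel digraphs with unrestricted costs. The obstacle for our method is that a recovery path may then have many arcs of small positive cost. The second is whether the running time in Theorem 3 can be made polynomial for fixed $\overline W$.
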